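# Social Optima of Linear Forward-Backward Systems with Cross Martingale Terms: Sharp Rate and a Criterion for Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents of finitely many types minimizes a uniformly convex quadratic cost subject to linear forward-backward stochastic differential equations. Wang, Wang and Xiong constructed a decentralized strategy with loss $O(N^{-1/2}+\epsilon_N)$ per agent, where $\epsilon_N$ is the error in the type frequencies. They left open the case in which the martingale integrands $Z_{ij}$ enter the generator and the cost, and the state enters the diffusion. We treat this case for arbitrary uniformly bounded scalar weights $g_{ij}$ of the cross terms $Z_{ij}$, $j\ne i$, in the generator. The consistency condition system is uniquely solvable with no Riccati hypothesis, and the loss per agent is
$$O\big(N^{-1}+\epsilon_N^2+\kappa_N\big),\qquad \kappa_N=\frac1N\sum_i\min\Big\{1,\sum_{j\ne i}g_{ij}^2\Big\}.$$
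An example attains all three terms. Under two nondegeneracy conditions, the strategy is asymptotically optimal if and only if $\kappa_N\to0$. If in addition the mean square of the weights tends to zero, the same criterion decides whether any decentralized strategy is asymptotically optimal. At the critical scale $g_{ij}=a/\sqrt N$, one public signal reduces the loss to $O(1/N)$.

**Key words:** mean field team, forward-backward stochastic differential equation, decentralized strategy, optimality loss, public signal.

**AMS subject classification:** 93E20, 60H10, 49N10, 49N80

## 1 Introduction

This section fixes the notation, explains the origin of the question, and states the team problem with a summary of the results.

### 1.1 Notation

Let $W=(W_1,\dots,W_N)^\top$ be a standard Brownian motion on $[0,T]$, and let $\xi_1,\dots,\xi_N$ be the initial states. Together they generate the augmented filtration $\mathbb F$. The pair $(\xi_i,W_i)$ generates $\mathbb F^i$. We use the following conventions.

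- $|\cdot|$ is the Euclidean or Frobenius norm, and $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$.
- $\|f\|^2=\mathbb E|f|^2$ for a random variable, and $\|f\|^2=\mathbb E\int_0^T|f|^2dt$ for a process. A subscript, as in $\|f\|_{\mathbb T}$, restricts the time integral to $\mathbb T$.
- For a tuple $f=(f_1,\dots,f_N)$ we put $\|f\|^2=\sum_i\|f_i\|^2$ and $f^{(N)}=\frac1N\sum_if_i$. Inner products $\langle\cdot,\cdot\rangle$, adjoints and gradients refer to these norms.
- $a\lesssim b$ means $a\le cb$, where $c$ is independent of $N$, of the weights $g_{ij}$, and of the subspace $E$ of Section 3.2. It may depend on the other data, including the bound $\bar g$ below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

By the *standard estimate* for a linear stochastic differential equation (SDE) or backward SDE (BSDE) we mean the $L^2$ bound of the solution by the data; see [2, 8]. Its constant depends on $T$ and the Lipschitz constants, but not on the dimensions.

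### 1.2 Motivation

A recursive utility is the initial value of a BSDE whose generator may depend on the martingale integrand [2]. In a coupled population, the integrand of agent $i$ is a whole row $(Z_{i1},\dots,Z_{iN})$. The simplest dependence on this row is linear. By Girsanov's theorem, a term $\sum_jg_{ij}Z_{ij}$ in the generator means that agent $i$ evaluates outcomes as if $W_j$ had drift $g_{ij}$.

Decentralized social optima for forward linear quadratic (LQ) systems were constructed in [5]. For forward systems, a loss of order $1/N$ per agent is known from Arabneydi and Mahajan [1] and Huang and Yang [6]. Jackson and Lacker [7] bound the loss of distributed controls in convex forward problems without symmetry; our nonasymptotic viewpoint is close to theirs. Backward teams are studied in [3]. Si and Shi [10] allow an agent's own integrand in the generator and the cost. Their dynamics are uncoupled and their controls decentralized, so no cross terms arise. See also [11] for a maximum principle for limiting forward-backward problems, and [4] for sharp propagation of chaos for uncontrolled BSDEs.

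The closest work is that of Wang, Wang and Xiong [12]. Their Theorem 4.1 gives the loss $O(N^{-1/2}+\epsilon_N)$ for a forward-backward team. Their Proposition 2.1 solves the consistency condition system provided that a nonsymmetric Riccati equation is solvable. Their Remark 1.2 excludes $Z_{ij}$ from the generator and the cost, and $X_i$ from the diffusion, for lack of suitable BSDE estimates, and leaves this case open. We supply the estimates. We also show that the cross terms can destroy asymptotic optimality even when every weight tends to zero.

### 1.3 Problem formulation

Agent $i$ has a type $\theta_i$ in a finite set $\Theta$, a control $u_i\in\mathbb R^d$, and states $X_i\in\mathbb R^n$, $Y_i\in\mathbb R^m$ and $Z_i=(Z_{i1},\dots,Z_{iN})\in\mathbb R^{m\times N}$. They satisfy
$$dX_i=\big(A_{\theta_i}X_i+Bu_i+FX^{(N)}\big)dt+\big(CX_i+Du_i+\sigma_{\theta_i}\big)dW_i,\qquad X_i(0)=\xi_i,\tag{1.1}$$
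$$\begin{aligned}dY_i&=-\Big(H_{\theta_i}Y_i+Ku_i+LX_i+MX^{(N)}+GZ_{ii}+\sum_{j\ne i}g_{ij}Z_{ij}\Big)dt+Z_i\,dW,\\ Y_i(T)&=\Phi X_i(T)+\eta_i.\end{aligned}\tag{1.2}$$
The social cost is $\mathcal J=\mathcal J_f+\sum_ib_i$, with forward and backward parts
$$\begin{aligned}\mathcal J_f(u)&=\frac12\sum_i\Big(\|Q^{1/2}(X_i-SX^{(N)})\|^2+\|R_{\theta_i}^{1/2}u_i\|^2\Big),\\ b_i(u)&=\frac12\Big(\|\Gamma^{1/2}Y_i(0)\|^2+\|\Lambda^{1/2}Z_i\|^2\Big).\end{aligned}\tag{1.3}$$
Let $\pi_k^{(N)}$ be the proportion of agents of type $k$. The following assumptions are in force throughout.

**(A1)** There is a probability vector $\pi$ with positive entries such that $\epsilon_N:=\max_k|\pi_k^{(N)}-\pi_k|\to0$.

**(A2)** $\xi_1,\dots,\xi_N,W_1,\dots,W_N$ are independent. The variables $\xi_i,\eta_i$ are square integrable, and $\eta_i$ is $\mathcal F_T^i$-measurable. The law of $(\xi_i,W_i,\eta_i)$ depends only on $\theta_i$.

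**(A3)** $A_k,B,C,D,F,\sigma_k,H_k,K,L,M,G,Q,S,R_k$ are bounded deterministic functions of time, and $\Phi$ is a constant matrix. The real numbers $g_{ij}$ may depend on $N$ and satisfy $|g_{ij}|\le\bar g$.

**(A4)** $Q\ge0$ and $R_k\ge\lambda I$ for some $\lambda>0$. The matrices $\Gamma,\Lambda\ge0$ are constant.

For lower bounds only, we shall require that the control acts on the backward state near the terminal time.

**(A5)** The matrix $\widehat K=K+\Phi B+G\Phi D$ satisfies $\widehat K\widehat K^\top\ge c_0I$ on some interval $[T-\tau_0,T]$, with $c_0,\tau_0>0$.

Let $\mathcal U^c$ be the space of square integrable $\mathbb F$-progressive tuples $u$. Let $\mathcal U^d$ be the subspace in which each $u_i$ is $\mathbb F^i$-progressive. For fixed $N$, the functional $\mathcal J$ is continuous and uniformly convex. It therefore has unique minimizers $u^c,u^d$ on these spaces, with values $V^c\le V^d$.

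**Definition 1.1.** The *loss* of $u$ is $\frac1N(\mathcal J(u)-V^c)$. A sequence of strategies is *asymptotically optimal* if its loss tends to zero.

**Problem 1.** Decide when $\mathcal U^d$ contains asymptotically optimal strategies, construct them, and find the order of their loss.

**Remark 1.1.** The model of [12] is the case $C=G=\Lambda=0$, $g=0$. Assumption (A2) and the dependence of $\sigma$ on the type spell out the symmetry within types that is used there.

Put $g_{ii}=0$ and $g_i=(g_{i1},\dots,g_{iN})^\top$, and define
$$\kappa_N=\frac1N\sum_i\big(1\wedge|g_i|^2\big),\qquad \mu_N=\frac1{N^2}\sum_i|g_i|^2.$$
Since $|g_i|^2\le N\bar g^2$, we have $\mu_N\lesssim\kappa_N$. Our treatment of Problem 1 has three parts.

- We construct $\widetilde u\in\mathcal U^d$ with loss $O(N^{-1}+\epsilon_N^2+\kappa_N)$. For the model of [12], this squares the known rate.
- Under (A5) and a second nondegeneracy condition (A6), the condition $\kappa_N\to0$ is necessary for $\widetilde u$ to be asymptotically optimal. If also $\mu_N\to0$, it is necessary for every decentralized strategy.
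- We estimate the loss when some linear combinations of the noises are public. This part needs the bound (3.2), which holds whenever the rows $g_i$ are bounded in norm.

The generator in (1.2) can have a Lipschitz constant of order $\sqrt N$. To obtain uniform estimates, we split each BSDE into $N$ equations, each adapted to the information of one agent. The lower bounds come from the adjoint process of the centralized optimum, which is driven by noises that the agent cannot observe.

Section 2 solves the consistency condition system. Section 3 defines the strategy and the information structures. Section 4 proves the main results, Theorems 4.1 and 4.2, and Section 5 concludes.

## 2 Consistency condition system

Let $(\xi^{(k)},W^{(k)},\eta^{(k)})$ have the law of type $k$, and put $Q_S=QS+S^\top Q-S^\top QS$. For square integrable controls $v_k$, progressive for the filtration of $(\xi^{(k)},W^{(k)})$, consider
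$$\left\{\begin{aligned}
d\alpha_k&=(A_k\alpha_k+Bv_k+F\widehat X)dt+(C\alpha_k+Dv_k+\sigma_k)dW^{(k)},\\
d\beta_k&=-(H_k\beta_k+Kv_k+L\alpha_k+M\widehat X+G\gamma_k)dt+\gamma_kdW^{(k)},\\
d\widetilde\alpha_k&=H_k^\top\widetilde\alpha_kdt+(G^\top\widetilde\alpha_k+\Lambda\gamma_k)dW^{(k)},\\
d\widetilde\beta_k&=-(A_k^\top\widetilde\beta_k+C^\top\widetilde\gamma_k+L^\top\widetilde\alpha_k+Q\alpha_k-Q_S\widehat X+\widehat p)dt+\widetilde\gamma_kdW^{(k)},\\
\alpha_k(0)&=\xi^{(k)},\qquad\beta_k(T)=\Phi\alpha_k(T)+\eta^{(k)},\\
\widetilde\alpha_k(0)&=\Gamma\beta_k(0),\qquad\widetilde\beta_k(T)=\Phi^\top\widetilde\alpha_k(T),
\end{aligned}\right.\tag{2.1}$$
where
$$\widehat X=\sum_l\pi_l\mathbb E\alpha_l,\qquad \widehat p=\sum_l\pi_l\mathbb E(F^\top\widetilde\beta_l+M^\top\widetilde\alpha_l).$$
The consistency condition system consists of (2.1) and
$$\mathcal R_k:=R_kv_k+B^\top\widetilde\beta_k+D^\top\widetilde\gamma_k+K^\top\widetilde\alpha_k=0,\qquad k\in\Theta.\tag{2.2}$$
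We solve it by recognizing it as the optimality system of a convex problem, a standard device in mean field LQ control [13].

**Proposition 2.1.** *System (2.1)–(2.2) has a unique square integrable adapted solution.*

*Proof.* For fixed $v$, the four equations in (2.1) can be solved in the order written. Each is a linear SDE or BSDE with bounded coefficients, possibly containing expectations, so Picard iteration gives a unique solution. Define
$$J(v)=\frac12\sum_k\pi_k\Big(\|Q^{1/2}(\alpha_k-S\widehat X)\|^2+\|R_k^{1/2}v_k\|^2+\|\Gamma^{1/2}\beta_k(0)\|^2+\|\Lambda^{1/2}\gamma_k\|^2\Big).$$
Mark with a prime the increments caused by an increment $v'$. The first term of $J$ has derivative $\sum_k\pi_k\langle Q\alpha_k-Q_S\widehat X,\alpha_k'\rangle$.

The process $\widetilde\alpha_k^\top\beta_k'-\widetilde\beta_k^\top\alpha_k'$ vanishes at $T$. Applying Itô's formula to it gives
$$\begin{aligned}&\langle Q\alpha_k-Q_S\widehat X,\alpha_k'\rangle+\langle R_kv_k,v_k'\rangle+\langle\Gamma\beta_k(0),\beta_k'(0)\rangle+\langle\Lambda\gamma_k,\gamma_k'\rangle\\
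&\qquad=\langle\mathcal R_k,v_k'\rangle+\langle F^\top\widetilde\beta_k+M^\top\widetilde\alpha_k,\widehat X'\rangle-\langle\widehat p,\alpha_k'\rangle.\end{aligned}$$
The last two terms cancel after summation with weights $\pi_k$. Hence
$$J'(v)v'=\sum_k\pi_k\langle\mathcal R_k,v_k'\rangle.\tag{2.3}$$
Thus (2.2) says that $v$ is a critical point of $J$. Since $J$ is continuous, quadratic and uniformly convex, it has exactly one critical point. ∎

**Remark 2.1.** System (2.1) of [12] has further unknowns $\check X_k,\check Y_k,\vartheta_k$. They satisfy $\check X_k=-\widetilde\alpha_k$ and $\check Y_k+\vartheta_k=\widetilde\beta_k$, and eliminating them gives our system with $C=G=\Lambda=0$. In [12] the process $\check X_l$ is treated as deterministic. For random initial states, it must be read as $\mathbb E\check X_l$ in the sums over $l$.

From now on $v_k,\beta_k$ denote this solution. The second condition for the lower bounds says that every type has a nonzero initial backward cost in the limit.

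**(A6)** $\|\Gamma\beta_k(0)\|>0$ for every $k\in\Theta$.

## 3 Stochastic optimal control problem for the agents

### 3.1 Decentralized strategy

For $u\in\mathcal U^d$, let $(\bar X_i,\bar Y_i,\bar Z_i)$ solve (1.1)–(1.2) with $X^{(N)}$ replaced by $\mathbb E\bar X^{(N)}$. These processes are $\mathbb F^i$-adapted, with $\bar Z_{ij}=0$ for $j\ne i$. In particular they do not depend on $g$. The same replacement in (1.3) defines the auxiliary cost $\bar{\mathcal J}$ on $\mathcal U^d$.

Let $\widetilde u_i$ and $\beta^i$ be the copies of $v_{\theta_i}$ and $\beta_{\theta_i}$ driven by $(\xi_i,W_i)$. Our decentralized strategy is $\widetilde u=(\widetilde u_1,\dots,\widetilde u_N)$. It satisfies $\|\widetilde u_i\|\lesssim1$.

**Proposition 3.1.** *Under $\widetilde u$,*
$$\|\nabla\bar{\mathcal J}(\widetilde u)\|^2+\sum_i\|\bar Y_i(0)-\beta^i(0)\|^2\lesssim N\epsilon_N^2.\tag{3.1}$$

*Proof.* Formula (2.3) applies to $\bar{\mathcal J}/N$ if each agent is regarded as a type of weight $1/N$. At $\widetilde u$, the resulting system is solved by copies of the solution of (2.1) with the same $v$ and with $\pi^{(N)}$ in place of $\pi$.

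The difference between this solution and the original one satisfies four successive linear equations with sources of size $O(\epsilon_N)$. By the standard estimates, $\mathcal R_k$ and $\beta_k(0)$ change by $O(\epsilon_N)$. Now use (2.2). ∎

### 3.2 Information structures

We treat private and public information together. Let $E\subset\mathbb R^N$ be a subspace of dimension $r$. Let $P$ and $P_i$ be the orthogonal projections onto $E$ and $E+\mathbb Re_i$. The process $PW$ is public, so agent $i$ observes the augmented filtration $\mathbb G^i$ generated by $(\xi_i,P_iW)$.

Denote the corresponding control space, minimizer and value by $\mathcal U^E$, $u^E$ and $V^E$. Decentralized information is the case $E=\{0\}$. We always require
$$|P_jg_i|\le\bar g\qquad\text{for all }i,j.\tag{3.2}$$
For $E=\{0\}$ this is the bound in (A3). It holds for every $E$ if $\max_i|g_i|\le\bar g$. Put
$$g_i^\perp=(I-P_i)g_i,\qquad\rho_i=|g_i^\perp|,\qquad\omega_i=1\wedge\rho_i^2,\qquad\delta^2=\frac{r+1}N.$$
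When $E=\{0\}$, we have $\sum_i\omega_i=N\kappa_N$.

As in classical team theory [9], optimality is expressed through projections. Let $\Pi_i=\mathbb E[\,\cdot\,|\mathcal G_T^i]$. Applied at each time, it maps $\mathbb F$-progressive processes to $\mathbb G^i$-progressive ones. On $\mathbb R^{m\times N}$-valued integrands we define instead $\Pi_iz=\mathbb E[z|\mathcal G_T^i]P_i$. Then
$$\Pi_i\int_0^tz\,dW=\int_0^t(\Pi_iz)\,dW.\tag{3.3}$$
For step processes, (3.3) follows from the independence of $P_iW$ and $(I-P_i)W$. The general case follows by density. On tuples, let $\Pi f=(\Pi_if_i)_i$. These maps are orthogonal projections, with complements $\Pi_i^\perp$ and $\Pi^\perp$, and $\mathcal U^E=\Pi\,\mathcal U^c$.

Call a linear operator $\mathcal T$ between spaces of tuples *almost local* if $\|\mathcal T\|\lesssim1$ and $\|\Pi\mathcal T-\mathcal T\Pi\|\lesssim\delta$. Sums, products and adjoints of such operators are almost local, and
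$$\|\Pi^\perp\mathcal Tf\|\lesssim\|\Pi^\perp f\|+\delta\|f\|.\tag{3.4}$$

**Lemma 3.1.** *(a) If $f_j\in L^2(\mathcal G_T^j)$ for all $j$, then for every $i$,*
$$\Big\|\Pi_i^\perp\sum_jf_j\Big\|^2\le2(r+1)\sum_{j\ne i}\|f_j\|^2.$$

*(b) Let $a_{ij}$ be deterministic, possibly time dependent, matrices with $|a_{ij}|\lesssim\mathbf 1_{i=j}+1/N$. Then $(\mathcal Tf)_i=\sum_ja_{ij}f_j$ is almost local.*

*Proof.* (a) Let $\mathcal G^0$ be generated by the whole path of $PW$. Since $\mathcal G^0\subset\mathcal G^j_T$ for all $j$, we may assume that $f_i=0$ and $\mathbb E[f_j|\mathcal G^0]=0$. It then suffices to bound $\|\sum_jf_j\|$.

Put $\nu_j=|(I-P)e_j|$ and $\mathcal I=\{j:\nu_j^2\ge1/2\}$. Since $\sum_j(1-\nu_j^2)=r$, at most $2r$ indices lie outside $\mathcal I$.

The process $(I-P)W$ is independent of $\mathcal G^0$ and the initial states. For $j\in\mathcal I$, martingale representation therefore gives
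$$f_j=a_j+\int_0^T\chi_je_j^\top(I-P)\,dW,\qquad a_j=\mathbb E[f_j|\mathcal G^0,\xi_j],$$
with $\chi_j$ adapted to $\mathcal G^0\vee\mathcal F_t$ and $\|f_j\|^2=\|a_j\|^2+\nu_j^2\|\chi_j\|^2$. The $a_j$ are orthogonal to each other and to all the integrals. Hence
$$\Big\|\sum_{j\in\mathcal I}f_j\Big\|^2\le\sum_{j\in\mathcal I}\big(\|a_j\|^2+\|\chi_j\|^2\big)\le2\sum_{j\in\mathcal I}\|f_j\|^2.$$
The remaining sum has squared norm at most $2r\sum_{j\notin\mathcal I}\|f_j\|^2$. The Cauchy–Schwarz inequality combines the two bounds.

(b) Clearly $\|\mathcal T\|\lesssim1$. Part (a), summed over $i$, gives $\|\Pi^\perp\mathcal T\Pi\|\lesssim\delta$. The same bound holds for $\mathcal T^*$. Finally, $\Pi\mathcal T-\mathcal T\Pi=(\Pi^\perp\mathcal T^*\Pi)^*-\Pi^\perp\mathcal T\Pi$. ∎

The states are affine in $u$, and a prime denotes the linear part of an affine map. Estimates for an affine map pass to its linear part, with the constant terms deleted: replace $u$ by $su$ and let $s\to\infty$. Put
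$$\ell_i(u)=\|u_i\|+\frac1N\sum_j\|u_j\|,$$
so that $\sum_i\ell_i(u)^2\le4\|u\|^2$.

**Lemma 3.2.** *For $u\in\mathcal U^c$ we have $\|X_i\|\lesssim1+\ell_i(u)$. The operator $X'$ is almost local. The map $\nabla\mathcal J_f$ is Lipschitz uniformly in $N$, and $\|\nabla\mathcal J_f(0)\|\lesssim\sqrt N$. Moreover,*
$$\|\Pi^\perp X(u)\|+\|\Pi^\perp\nabla\mathcal J_f(u)\|\lesssim\|\Pi^\perp u\|+\delta(\sqrt N+\|u\|).\tag{3.5}$$

*Proof.* The standard estimate gives $\|X_i(t)\|\lesssim1+\|u_i\|+\|X^{(N)}\|_{[0,t]}$. Averaging over $i$ and using Gronwall's inequality proves the first bound.

The operator $(\mathcal Mf)_i=f^{(N)}$ is almost local by Lemma 3.1. By (3.3), $\Pi X(u)-X(\Pi u)$ solves the homogeneous forward system with the extra drift $F(\Pi\mathcal M-\mathcal M\Pi)X(u)$. Therefore
$$\|\Pi X(u)-X(\Pi u)\|\lesssim\delta(\sqrt N+\|u\|).$$
This proves the claims about $X'$ and $\Pi^\perp X$. The rest follows from (3.4) and
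$$\nabla\mathcal J_f(u)=(R_{\theta_i}u_i)_i+(X')^*(I-S\mathcal M)^*Q(I-S\mathcal M)X(u).\qquad∎$$

## 4 Asymptotic $\varepsilon$-optimality

### 4.1 Representation of the social cost and its gradient

Write $\mathcal J(u)=\frac12\|\mathcal O(u)\|^2$, where
$$\mathcal O_i(u)=\big(Q^{1/2}(X_i-SX^{(N)}),\ R_{\theta_i}^{1/2}u_i,\ \Gamma^{1/2}Y_i(0),\ \Lambda^{1/2}Z_i\big).$$
Let $\widehat u$ minimize $\mathcal J$ on a closed subspace $\mathcal U$, with orthogonal projection $\Pi_{\mathcal U}$. Expanding the square and using $R_k\ge\lambda I$ gives, for $u\in\mathcal U$,
$$\frac12\|\mathcal O(u)-\mathcal O(\widehat u)\|^2=\mathcal J(u)-\mathcal J(\widehat u)\le\frac1{2\lambda}\|\Pi_{\mathcal U}\nabla\mathcal J(u)\|^2.\tag{4.1}$$
The same holds if some of the $b_i$ are removed from the cost.

We next eliminate the forward states from (1.2) by the usual affine decoupling [8]. Put $G_{ii}=G$, and $G_{ij}=g_{ij}I$ for $j\ne i$. Let the matrices $\phi_{ij}$ solve the linear system
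$$\begin{gathered}\dot\phi_{ij}+H_{\theta_i}\phi_{ij}+\phi_{ij}A_{\theta_j}+G_{ij}\phi_{ij}C+\frac1NM_i+\mathbf 1_{i=j}L=0,\\ \phi_{ij}(T)=\mathbf 1_{i=j}\Phi,\qquad M_i:=M+\sum_l\phi_{il}F.\end{gathered}\tag{4.2}$$
Gronwall's inequality gives first $\sum_j|\phi_{ij}|\lesssim1$, and then
$$|\phi_{ii}(t)-\Phi|\lesssim T-t,\qquad|\phi_{ij}(t)|\lesssim\frac{T-t}N\quad(j\ne i).\tag{4.3}$$
Let $\Sigma_j=CX_j+Du_j+\sigma_{\theta_j}$ and $(\mathcal Df)_i=\sum_j\phi_{ij}f_je_j^\top$. Define $(\psi,\zeta)$ by
$$Y_i=\psi_i+\sum_j\phi_{ij}X_j,\qquad Z=\zeta+\mathcal D\Sigma.\tag{4.4}$$
Itô's formula and (4.2) yield
$$d\psi_i=-\big(H_{\theta_i}\psi_i+G\zeta_ie_i+\zeta_ig_i+f_i\big)dt+\zeta_i\,dW,\qquad\psi_i(T)=\eta_i,\tag{4.5}$$
where
$$f_i=\sum_j\big(K_{ij}u_j+G_{ij}\phi_{ij}\sigma_{\theta_j}\big),\qquad K_{ij}=\mathbf 1_{i=j}K+\phi_{ij}B+G_{ij}\phi_{ij}D.$$

Set $(\mathcal Ku)_i=\sum_jK_{ij}u_j$ and $\mathcal S=\mathcal D(CX'+D)$. The operator $\mathcal K$ is almost local by Lemma 3.1. The diagonal part of $\mathcal D$ commutes with $\Pi$, because $P_ie_i=e_i$. Its off-diagonal part has norm $O(N^{-1/2})$ by (4.3). Hence $\mathcal D$ and $\mathcal S$ are almost local too.

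**Lemma 4.1.** *Let $u\in\mathcal U^c$ and $\mathcal I\subset\{1,\dots,N\}$. Put $(y_i,z_i)=\mathbf 1_{i\in\mathcal I}(\Gamma Y_i(0),\Lambda Z_i)$, and let*
$$dq_i=H_{\theta_i}^\top q_i\,dt+\big(G^\top q_ie_i^\top+q_ig_i^\top+z_i\big)dW,\qquad q_i(0)=y_i.\tag{4.6}$$
*Then*
$$\nabla\Big(\mathcal J_f+\sum_{i\in\mathcal I}b_i\Big)(u)=\nabla\mathcal J_f(u)+\mathcal S^*z+\mathcal K^*q.\tag{4.7}$$
*The process $q_i^\perp=\Pi_i^\perp q_i$ satisfies*
$$dq_i^\perp=H_{\theta_i}^\top q_i^\perp dt+\big(G^\top q_i^\perp e_i^\top+q_i^\perp(P_ig_i)^\top+q_i(g_i^\perp)^\top+\Pi_i^\perp z_i\big)dW,\tag{4.8}$$
*and*
$$\|q_i(0)\|\lesssim\|q_i(t)\|,\qquad0\le t\le T.\tag{4.9}$$

*Proof.* For an increment $w$ of the control, (4.4) gives $Y'(0)=\psi'(0)$ and $Z'=\zeta'+\mathcal Sw$. Itô's formula for $q_i^\top\psi_i'$ gives
$$\langle y_i,\psi_i'(0)\rangle+\langle z_i,\zeta_i'\rangle=\langle q_i,(\mathcal Kw)_i\rangle.$$
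This proves (4.7). Equation (4.8) follows from (3.3). Finally, $\frac d{dt}\mathbb E|q_i|^2\ge-2|H_{\theta_i}|\,\mathbb E|q_i|^2$, which proves (4.9). ∎

### 4.2 Perturbation estimates

The first lemma controls the whole row $Z_i$, even when $|g_i|$ is of order $\sqrt N$.

**Lemma 4.2.** *For $u\in\mathcal U^E$,*
$$\|Y_i(0)\|+\|Z_i\|+\|\mathcal O_i(u)\|\lesssim1+\ell_i(u),\tag{4.10}$$
$$\|\Pi^\perp Y(0)\|+\|\Pi^\perp Z\|\lesssim\delta(\sqrt N+\|u\|).\tag{4.11}$$

*Proof.* Let $(\psi_i^j,\zeta_i^j)$ solve (4.5) with only the $j$th summand of $f_i$ and with terminal value $\mathbf 1_{i=j}\eta_i$. By uniqueness, $(\psi_i,\zeta_i)=\sum_j(\psi_i^j,\zeta_i^j)$.

The data of the $j$th equation are adapted to $\mathbb G^j$. It can therefore be solved in that filtration, with $\zeta_i^j=\zeta_i^jP_j$. For such integrands, (3.2) gives $|\zeta_i^jg_i|\le\bar g|\zeta_i^j|$. The standard estimate thus holds with a uniform constant, and (4.3) gives
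$$\|\psi_i^j(0)\|+\|\zeta_i^j\|\lesssim\big(\mathbf 1_{i=j}+N^{-1}\big)(1+\|u_j\|).$$
Summing over $j$ and using (4.3), (4.4) and Lemma 3.2 proves (4.10).

Apply Lemma 3.1(a) to the variables $\psi_i^j(0)+\int_0^T\zeta_i^j\,dW$. By (3.3) and Itô's isometry,
$$\|\Pi_i^\perp\psi_i(0)\|^2+\|\Pi_i^\perp\zeta_i\|^2\lesssim\frac{r+1}{N^2}(N+\|u\|^2).$$
Sum this over $i$. The other terms of $Y(0)$ and $Z$ in (4.4) are images of $\xi$ and $\Sigma$ under almost local operators. Since $\Pi^\perp\xi=0$ and $\Pi^\perp\Sigma=C\Pi^\perp X$, estimates (3.4) and (3.5) complete the proof. ∎

In particular $\mathcal J(0)\lesssim N$. Hence $\|u\|^2+\|\mathcal O(u)\|^2\lesssim N$ for $u=u^c$ and for $u=u^E$.

We now compare the real and auxiliary systems. Define $\bar{\mathcal O}$ from $\bar{\mathcal J}$ in the same way as $\mathcal O$, and put $\Upsilon=1+N\epsilon_N^2$.

**Lemma 4.3.** *Let $E=\{0\}$. For $u\in\mathcal U^d$,*
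$$\|Z-\bar Z\|^2\lesssim N^{-1}(N+\|u\|^2),$$
$$\|Y(0)-\bar Y(0)\|^2+\|\mathcal O(u)-\bar{\mathcal O}(u)\|^2\lesssim(N^{-1}+\mu_N)(N+\|u\|^2).$$
*Consequently, under $\widetilde u$,*
$$\|\Pi\nabla\mathcal J(\widetilde u)\|^2+\sum_i\|Y_i(0)-\beta^i(0)\|^2\lesssim\Upsilon+N\mu_N.\tag{4.12}$$

*Proof.* The processes $h_j=\bar X_j-\mathbb E\bar X_j$ are independent and centered, and $\|h\|^2\lesssim N+\|u\|^2$. The difference $x=X-\bar X$ solves the homogeneous forward system with the extra drift $Fh^{(N)}$. Also, $X^{(N)}-\mathbb E\bar X^{(N)}=x^{(N)}+h^{(N)}$. Hence
$$\|x\|^2+N\|X^{(N)}-\mathbb E\bar X^{(N)}\|^2\lesssim N\|h^{(N)}\|^2=\|h\|^2/N.$$

In this proof, put $\psi_i=Y_i-\bar Y_i-\sum_j\phi_{ij}x_j$ and $\zeta=Z-\bar Z-\mathcal DCx$. These solve (4.5) with $f_i=M_ih^{(N)}$ and terminal value zero. Split them as before, now with sources $M_ih_j/N$. The $j$th piece is $\mathbb F^j$-adapted, only the $j$th column of $\zeta_i^j$ is nonzero, and
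$$\|\psi_i^j(0)\|+\|\zeta_i^j\|\lesssim\|h_j\|/N.$$
Since $\mathbb Eh_j=0$, we have
$$-\frac d{dt}\mathbb E\psi_i^j=H_{\theta_i}\mathbb E\psi_i^j+G_{ij}\mathbb E\zeta_i^je_j,\qquad\text{so}\qquad|\mathbb E\psi_i^j(0)|\lesssim|G_{ij}|\,\|h_j\|/N.$$
The pieces are independent, and their integrands occupy different columns. With the Cauchy–Schwarz inequality for the means, we obtain
$$\|\zeta_i\|^2+\|\psi_i(0)-\mathbb E\psi_i(0)\|^2\lesssim\frac{\|h\|^2}{N^2},\qquad|\mathbb E\psi_i(0)|^2\lesssim\frac{1+|g_i|^2}{N^2}\|h\|^2.$$
As $x(0)=0$, summation over $i$ proves the first two assertions.

For $w\in\mathcal U^d$, these assertions and (4.10) give
$$\begin{aligned}\langle\nabla\mathcal J(\widetilde u)-\nabla\bar{\mathcal J}(\widetilde u),w\rangle&=\langle\mathcal O(\widetilde u)-\bar{\mathcal O}(\widetilde u),\mathcal O'w\rangle+\langle\bar{\mathcal O}(\widetilde u),(\mathcal O'-\bar{\mathcal O}')w\rangle\\&\lesssim(1+N\mu_N)^{1/2}\|w\|.\end{aligned}$$
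Together with (3.1), this proves (4.12). ∎

The next two propositions bound the excess over the centralized value from above and from below, for a general $E$.

**Proposition 4.1.** *If $u\in\mathcal U^E$ and $\|u\|^2\lesssim N$, then*
$$\mathcal J(u)-V^c\lesssim\|\Pi\nabla\mathcal J(u)\|^2+\sum_i\omega_ib_i(u)+r+1.$$
*If all $\rho_i\le1$, the same bound holds for $\|\nabla\mathcal J(u)\|^2$.*

*Proof.* Let $\mathcal I=\{i:\rho_i\le1\}$, $\mathcal J_1=\mathcal J_f+\sum_{i\in\mathcal I}b_i$ and $\mathcal J_2=\mathcal J-\mathcal J_1\ge0$. Since $V^c\ge\inf_{\mathcal U^c}\mathcal J_1$, inequality (4.1) gives
$$\mathcal J(u)-V^c\le\mathcal J_2(u)+\frac1{2\lambda}\|\nabla\mathcal J_1(u)\|^2,\qquad\mathcal J_2(u)\le\sum_i\omega_ib_i(u).$$
For $w\in\mathcal U^E$, (4.10) yields $|\langle\nabla\mathcal J_2(u),w\rangle|\lesssim\mathcal J_2(u)^{1/2}\|w\|$. Thus
$$\|\Pi\nabla\mathcal J_1(u)\|^2\lesssim\|\Pi\nabla\mathcal J(u)\|^2+\mathcal J_2(u).$$

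For the other component, use Lemma 4.1 with this set $\mathcal I$. If $i\notin\mathcal I$, then $q_i=0$. If $i\in\mathcal I$, then $|g_i|^2\le\bar g^2+1$, so the standard estimates for (4.6) and (4.8) give
$$\|q_i\|^2\lesssim b_i(u),\qquad\|q_i^\perp\|^2\lesssim\|\Pi_i^\perp y_i\|^2+\|\Pi_i^\perp z_i\|^2+\rho_i^2b_i(u).$$
By Lemma 4.2,
$$\|q\|^2+\|z\|^2\lesssim N,\qquad \|\Pi^\perp q\|^2+\|\Pi^\perp z\|^2\lesssim r+1+\sum_i\omega_ib_i(u).$$
Now (4.7), (3.4) and (3.5) show that $\|\Pi^\perp\nabla\mathcal J_1(u)\|^2$ satisfies the last bound as well. This proves the first claim. If all $\rho_i\le1$, then $\mathcal J_1=\mathcal J$, which proves the second. ∎

Let $Y^c,Z^c$ be the states under $u^c$. Let $y^c,z^c,q^c$ be the corresponding objects of Lemma 4.1, with $\mathcal I=\{1,\dots,N\}$.

By (4.3), the block matrix $\mathcal K(t)=(K_{ij}(t))$ differs from $\operatorname{diag}(\widehat K(t),\dots,\widehat K(t))$ by $O(T-t)$ in operator norm. Under (A5) there is therefore $\tau_1\in(0,1\wedge T]$, independent of $N$ and $g$, such that
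$$|x|\lesssim|\mathcal K(t)^\top x|,\qquad x\in\mathbb R^{mN},\quad t\in\mathbb T:=[T-\tau_1,T].\tag{4.13}$$

**Proposition 4.2.** *Assume (A5). Let $u\in\mathcal U^E$ with $\|u\|^2\lesssim N$, let $Y$ be its backward state, and put $\Delta=\mathcal J(u)-V^c$. Then*
$$\sum_i\rho_i^2\int_0^T(T-t)\,\mathbb E|q_i^c(t)|^2dt+\sum_i\omega_i\|\Gamma Y_i(0)\|^2\lesssim\Delta+r+1.$$

*Proof.* Step I: the centralized adjoint is close to its projection near $T$. By (4.1),
$$\|u-u^c\|^2+\|\Gamma Y(0)-y^c\|^2+\|\Lambda Z-z^c\|^2\lesssim\Delta.\tag{4.14}$$
With (4.11), this gives $\|\Pi^\perp u^c\|^2+\|\Pi^\perp z^c\|^2\lesssim\Delta+r+1$. The optimality of $u^c$ reads
$$\mathcal K^*q^c=-\nabla\mathcal J_f(u^c)-\mathcal S^*z^c.$$
Lemma 3.2 and (3.4) therefore imply
$$\|\mathcal K^*q^c\|^2\lesssim N,\qquad\|\Pi^\perp\mathcal K^*q^c\|^2\lesssim\Delta+r+1.$$
By (4.13), $\|q^c\|_{\mathbb T}^2\lesssim N$. The operator $\mathcal K^*$ is almost local and acts at each time separately. Using (4.13) again,
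$$\|\Pi^\perp q^c\|_{\mathbb T}^2\lesssim\|\mathcal K^*\Pi^\perp q^c\|_{\mathbb T}^2\lesssim\|\Pi^\perp\mathcal K^*q^c\|^2+\delta^2\|q^c\|_{\mathbb T}^2\lesssim\Delta+r+1.$$

Step II: the unobserved noise moves the adjoint away from its projection. Multiply the diffusion coefficient in (4.8) on the right by $I-P_i$. This removes its first two terms and does not increase its norm. Hence $n_i(t)=\mathbb E|\Pi_i^\perp q_i^c(t)|^2$ satisfies
$$\dot n_i\ge-2|H_{\theta_i}|n_i+\mathbb E\big|q_i^c(g_i^\perp)^\top+(\Pi_i^\perp z_i^c)(I-P_i)\big|^2.$$
Integrating this inequality gives
$$\rho_i^2\int_0^t\mathbb E|q_i^c(s)|^2ds\lesssim n_i(t)+\|\Pi_i^\perp z_i^c\|^2.$$
Integrate over $t\in\mathbb T$ and sum over $i$. Since $\tau_1\wedge(T-s)\ge\tau_1(T-s)/T$, Step I bounds the first sum in the statement.

By (4.9), that sum dominates $\sum_i\rho_i^2\|y_i^c\|^2$ up to a constant. Now (4.14) and $\omega_i=1\wedge\rho_i^2$ bound the second sum. ∎

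### 4.3 Asymptotic optimality

**Theorem 4.1.** *Assume (A1)–(A4).*

*(i) The strategy $\widetilde u$ is well defined, and*
$$\frac{\mathcal J(\widetilde u)-V^c}N\lesssim\frac1N+\epsilon_N^2+\kappa_N.$$

*(ii) If (A5) and (A6) also hold, then*
$$\kappa_N\lesssim\frac{\mathcal J(\widetilde u)-V^c}N+\frac1N+\epsilon_N^2.$$
*Thus $\widetilde u$ is asymptotically optimal if and only if $\kappa_N\to0$.*

*(iii) If (A5) and (A6) also hold, then*
$$\kappa_N\lesssim\frac{V^d-V^c}N+\frac1N+\epsilon_N^2+\mu_N.$$
*Thus, when $\mu_N\to0$, asymptotically optimal decentralized strategies exist if and only if $\kappa_N\to0$.*

*Proof.* Take $E=\{0\}$ throughout.

(i) By (4.10), $b_i(\widetilde u)\lesssim1$. Proposition 4.1 and (4.12) give
$$\mathcal J(\widetilde u)-V^c\lesssim\Upsilon+N\mu_N+N\kappa_N.$$
It remains to recall that $\mu_N\lesssim\kappa_N$.

(ii) Put $\Xi=\mathcal J(\widetilde u)-V^c+\Upsilon$. An index $0$ will mark the objects for the weights $g=0$ and the control $\widetilde u$, with all agents included in Lemma 4.1. We compare $q^c$ with $q^0$.

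The difference $\phi_{ij}-\phi_{ij}^0$ solves the homogeneous part of (4.2) with source $g_{ij}\phi_{ij}^0C=O(|g_{ij}|/N)$ and terminal value zero. Gronwall's inequality gives first $\sum_j|\phi_{ij}-\phi_{ij}^0|\lesssim|g_i|/\sqrt N$, and then
$$|\phi_{ij}(t)-\phi_{ij}^0(t)|+|K_{ij}(t)-K_{ij}^0(t)|\lesssim\frac{T-t}N\Big(|g_{ij}|+\frac{|g_i|}{\sqrt N}\Big).$$
Consequently,
$$\|\mathcal S-\mathcal S_0\|^2\lesssim N^{-1},\qquad|\mathcal K(t)-\mathcal K_0(t)|^2\lesssim(T-t)^2\mu_N.\tag{4.15}$$

By (4.7),
$$\begin{aligned}\mathcal K^*q^c-\mathcal K_0^*q^0={}&-\nabla\mathcal J^0(\widetilde u)+\big(\nabla\mathcal J_f(\widetilde u)-\nabla\mathcal J_f(u^c)\big)\\&+\mathcal S^*\Lambda(Z^0-Z^c)+(\mathcal S_0-\mathcal S)^*\Lambda Z^0.\end{aligned}$$
Each of the four terms has squared norm $\lesssim\Xi$:

- For the first, apply Proposition 4.1 and (4.12) with $g=0$.
- For the second, use Lemma 3.2 and (4.14).
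- For the third, use (4.14) and Lemma 4.3, by which $Z^0$ and $Z(\widetilde u)$ both lie within $O(1)$ of $\bar Z(\widetilde u)$.
- For the fourth, use (4.15) and $\|Z^0\|^2\lesssim N$.

Let $0<\tau\le\tau_1$ and $\mathbb T'=[T-\tau,T-\tau/2]$. The constants below do not depend on $\tau$. The standard estimate gives $\sup_t\|q^0(t)\|^2\lesssim N$, so (4.13) and (4.15) imply
$$\|q^c-q^0\|_{\mathbb T'}^2\lesssim\Xi+\tau^3N\mu_N.$$
Proposition 4.2 gives $\sum_i\rho_i^2\|q_i^c\|_{\mathbb T'}^2\lesssim\Xi/\tau$. Using (A6), then (4.12) for $g=0$, and then (4.9), we obtain
$$\begin{aligned}N\kappa_N&\lesssim\sum_i\omega_i\|\Gamma\beta^i(0)\|^2\lesssim\Upsilon+\sum_i\omega_i\|q_i^0(0)\|^2\\&\lesssim\Upsilon+\frac1\tau\sum_i\omega_i\|q_i^0\|_{\mathbb T'}^2\lesssim\frac\Xi{\tau^2}+\tau^2N\mu_N.\end{aligned}$$
Since $\mu_N\lesssim\kappa_N$, the last term is absorbed on the left for a sufficiently small fixed $\tau$. This proves (ii).

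(iii) By (4.1) on $\mathcal U^d$ and (4.12), the backward state $Y^d$ under $u^d$ satisfies
$$\sum_i\|\Gamma(Y_i^d(0)-\beta^i(0))\|^2\lesssim\Upsilon+N\mu_N.$$
Hence (A6) gives
$$N\kappa_N\lesssim\sum_i\omega_i\|\Gamma Y_i^d(0)\|^2+\Upsilon+N\mu_N.$$
Apply Proposition 4.2 to $u^d$. ∎

Some nondegeneracy is needed in (ii) and (iii). If $B=D=K=0$, then $\widetilde u=0$ is exactly optimal for every $g$. If $\Gamma=\Lambda=0$, the cost does not depend on $g$.

**Example 4.1 (all three terms are attained).** Let $n=m=d=T=1$ and $K=M=R_k=\Gamma=1$. Keep $g$ arbitrary, and set $\eta_i$ and all other coefficients equal to zero. Take two types whose initial states are bounded, have variance $1$, and have means $1$ and $0$ respectively.

With $\mathcal E_i(t)=\exp(g_i^\top W(t)-|g_i|^2t/2)$, we have
$$Y_i(0)=\xi^{(N)}+\mathbb E\Big[\int_0^1\mathcal E_iu_i\,dt\,\Big|\,\mathcal F_0\Big].$$
Put $a_i=\int_0^1e^{|g_i|^2t}dt$. The centralized optimum is $u_i^c=-\xi^{(N)}\mathcal E_i/(1+a_i)$, and its cost to agent $i$ is $\|\xi^{(N)}\|^2/(2+2a_i)$. System (2.1)–(2.2) gives $\widetilde u_i=-\pi_1/2$. Therefore
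$$\frac{\mathcal J(\widetilde u)-V^c}N=\frac14\Big(\frac1N+\epsilon_N^2\Big)+\frac{\|\xi^{(N)}\|^2}{4N}\sum_i\frac{a_i-1}{a_i+1}.$$
Here $\|\xi^{(N)}\|^2\to\pi_1^2>0$ and $(a_i-1)/(a_i+1)\asymp1\wedge|g_i|^2$, so the bound in (i) is attained.

The best decentralized control is $u_i^d=-\frac12\mathbb E[\xi^{(N)}|\xi_i]$. It replaces $N^{-1}+\epsilon_N^2$ above by $(N-1)/N^2$. For $g=0$ the example lies in the model of [12], so no decentralized strategy improves the order $1/N$ there in general.

With public signals, the bounds involve only the part of each row that its agent cannot observe.

**Theorem 4.2.** *Assume (A1)–(A4). Let $E$ have dimension $r$ and satisfy (3.2), and recall that $\omega_i=1\wedge\operatorname{dist}(g_i,E+\mathbb Re_i)^2$. Then*
$$V^E-V^c\lesssim r+1+\sum_i\omega_ib_i(u^E)\lesssim r+1+\sum_i\omega_i.$$
*If also (A5) holds and $\Lambda=0$, then*
$$V^E-V^c+r+1\asymp r+1+\sum_i\omega_ib_i(u^E).$$

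*Proof.* Since $\Pi\nabla\mathcal J(u^E)=0$, the first inequality is Proposition 4.1. If $\Lambda=0$, then $b_i\asymp\|\Gamma Y_i(0)\|^2$, and Proposition 4.2 gives the reverse bound under (A5).

By (4.10), it remains to show that $\|u_i^E\|\lesssim1$. Let $w$ be the tuple with $i$th entry $u_i^E$ and all other entries zero. Optimality gives $\langle\mathcal O(u^E),\mathcal O'w\rangle=0$. By (4.10) and $\|u^E\|^2\lesssim N$,
$$\begin{aligned}\lambda\|u_i^E\|^2\le\|\mathcal O'w\|^2&=-\langle\mathcal O(u^E-w),\mathcal O'w\rangle\\&\lesssim\|u_i^E\|\sum_l\big(\mathbf 1_{l=i}+N^{-1}\big)\big(1+\mathbf 1_{l\ne i}\|u_l^E\|\big)\lesssim\|u_i^E\|.\qquad∎\end{aligned}$$

**Corollary 4.1.** *Assume (A1)–(A4) and $\max_i|g_i|\le\bar g$. Let $s_1,\dots,s_N$ be the singular values of $(g_{ij})$, and let $E$ be spanned by the right singular vectors with $s_l>1$. Then*
$$\frac{V^E-V^c}N\lesssim\frac1N+\frac1N\sum_l(1\wedge s_l^2).$$

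*Proof.* We have $r=\#\{l:s_l>1\}$ and $\sum_i\omega_i\le\sum_i|(I-P)g_i|^2=\sum_{s_l\le1}s_l^2$. Apply Theorem 4.2. ∎

**Remark 4.1.** Let $g_{ij}=aN^{-p}$ for $j\ne i$, with $a\ne0$ and $p>0$, and assume (A1)–(A6). Then $\kappa_N\asymp1\wedge N^{1-2p}$ and $\mu_N\to0$. Asymptotically optimal decentralized strategies therefore exist exactly when $p>1/2$.

At $p=1/2$, the loss of every decentralized strategy stays bounded away from zero. However, every $g_i$ lies in $E+\mathbb Re_i$ for $E=\mathbb R(1,\dots,1)^\top$. By Theorem 4.2, publishing the single process $\sum_jW_j$ reduces the optimal loss to $O(1/N)$.

## 5 Conclusion

Under (A1)–(A4), the consistency condition system is uniquely solvable, with the martingale integrands in the generator and the cost and the state in the diffusion. The resulting strategy loses $O(N^{-1}+\epsilon_N^2+\kappa_N)$ per agent, and this order is attained. Under (A5) and (A6), the strategy is asymptotically optimal exactly when $\kappa_N\to0$. For bounded rows, suitable public signals replace the row norms in $\kappa_N$ by singular values. Our proofs use the superposition of linear BSDEs, so generators that are nonlinear in $Z_i$ remain outside their scope.

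## References

[1] J. Arabneydi and A. Mahajan, Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions, arXiv:1609.00056.

[2] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

[3] X. Feng, J. Huang and S. Wang, Social optima of backward linear-quadratic-Gaussian mean-field teams, *Appl. Math. Optim.* 84 (2021).

[4] S. Gao, Y. Hu and J. Wen, Sharp propagation of chaos for mean-field backward stochastic differential equations, arXiv:2609.15798.

[5] M. Huang, P. E. Caines and R. P. Malhamé, Social optima in mean field LQG control: centralized and decentralized strategies, *IEEE Trans. Automat. Control* 57 (2012), 1736–1751.

[6] M. Huang and X. Yang, Linear quadratic mean field social optimization: asymptotic solvability and decentralized control, arXiv:2012.15468.

[7] J. Jackson and D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, arXiv:2301.02901.

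[8] J. Ma and J. Yong, *Forward-Backward Stochastic Differential Equations and Their Applications*, Lecture Notes in Math. 1702, Springer, 1999.

[9] R. Radner, Team decision problems, *Ann. Math. Statist.* 33 (1962), 857–881.

[10] Y. Si and J. Shi, Decentralized strategies for backward linear-quadratic mean field games and teams, arXiv:2501.04717.

[11] A. Søjmark and Z. Zhang, The mean-field control problem for heterogeneous forward-backward systems, arXiv:2602.17879.

[12] G. Wang, S. Wang and J. Xiong, Social optima of linear forward-backward stochastic system, *ESAIM Control Optim. Calc. Var.* 31 (2025), article 84. Statement numbers refer to arXiv:2404.18561.

[13] J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, *SIAM J. Control Optim.* 51 (2013), 2809–2838.
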